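\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{obs}{Observation}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}

\title{Stagnation of the restarted modified Jacobi-Davidson method\\ at singular vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Ravibabu's Modified Jacobi-Davidson method replaces the correction equation by a least squares problem. For symmetric matrices, its version without subspace expansion has non-increasing residual norms and local order five. We show that the version with subspace expansion and restarting can fail on open sets of initial vectors. Throughout, the corrections are exact, the smallest Ritz pair is selected, and one Ritz vector is kept at a restart. With subspace size two, the failure occurs for \emph{every} real symmetric matrix $A$ with at least three distinct eigenvalues: the Ritz values converge to a number $\theta$ outside the spectrum, and the Ritz vectors converge to a singular vector of $A-\theta I$. For \emph{every} subspace size $m\geq2$, we construct a symmetric matrix of order $2m$ for which the residual norms tend to their largest possible value, again from an open set. When the eigenvalues of this matrix are suitably repeated, a random initial vector fails with probability exponentially close to one.\\

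\noindent\textbf{keywords:} Jacobi-Davidson method, Least squares correction, Restarting, Stagnation

\section{Introduction}

The Jacobi-Davidson (JD) method \cite{slei} alternates between extracting a Ritz pair from a subspace and enlarging that subspace by the solution of a correction equation. This equation need not have a solution \cite{wu}. Ravibabu \cite{ravi} proposed a least squares correction, which always exists. This gives the Modified Jacobi-Davidson (MJD) method and, if no subspace is kept, its simplified version MSJD. The theory in \cite{ravi} concerns MSJD for symmetric matrices. The residual norms do not increase, convergence to an eigenvector has order five, and the other possible limits are combinations of eigenvectors whose eigenvalues are equidistant from the limiting shift. The experiments in \cite{ravi}, however, use subspaces, with and without restarting. One restarted run stagnates at a singular vector of $A-\theta I$, and the theory of such limits is left open there.

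It is natural to expect that such limits are exceptional. They are so for the symmetric Rayleigh quotient iteration, which converges to an eigenvector from almost every initial vector \cite{bs89}; the open sets of failure found by Batterson and Smillie \cite{bs90} need nonsymmetric matrices. For symmetric matrices, Crouzeix, Philippe and Sadkane \cite{cps} proved convergence of the Davidson method with uniformly definite preconditioners, and Aishima \cite{aish} proved that the Ritz values of exact restarted JD converge to eigenvalues. The stagnation of JD studied by Wu and Pang \cite{wu}, in which the subspace fails to grow, requires a defective Ritz value, so it does not occur for symmetric matrices.

We show that the results of \cite{ravi} cannot be improved to a convergence theorem for restarted MJD, even for symmetric matrices, exact solves and almost all initial vectors. We consider the method that selects the smallest Ritz pair and restarts with its Ritz vector when the subspace has dimension $m$. For $m=2$, it fails on an open set of initial vectors for every symmetric matrix with at least three distinct eigenvalues (Theorem~\ref{thm:two}). For each $m\geq2$, it fails on an open set for a specially constructed matrix whose smallest eigenvalue is well separated (Theorem~\ref{thm:all}). In these runs the subspace grows at every step and the Ritz value decreases strictly in every cycle.

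We describe a cycle by its action on spectral weights. This idea goes back to Akaike \cite{akaike} and Forsythe \cite{fors}; see \cite{cst} for its recent development for restarted Krylov methods. We also use two standard devices from dynamical systems: rescaling near a degenerate fixed point, and inverting the coordinate near a neutral one.

Section~2 fixes the algorithm and explains where it differs from JD. Section~3 reduces a cycle near a singular vector to a linear problem for polynomials. Section~4 treats $m=2$, and Section~5 treats general $m$. Section~6 gives a remedy and lists the cases that remain open.

\section{Jacobi-Davidson and modified Jacobi-Davidson method}

Let $A$ be real and symmetric, and let $\rho(u)$ denote the Rayleigh quotient of $u$. Suppose that $\|u\|=1$ and that $\theta=\rho(u)$ is not an eigenvalue. The correction equation of JD is
\[
(I-uu^\ast)(A-\theta I)t=-(A-\theta I)u,\qquad t\perp u .
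\]
By \cite[Corollary 2.1]{wu}, it has a solution if and only if the number
\[
g(u):=u^\ast(A-\rho(u)I)^{-1}u
\]
is nonzero. In that case $u+t=(A-\theta I)^{-1}u/g(u)$. The correction of MJD is the vector $t\perp u$ that minimizes $\|(A-\theta I)(u+t)\|$. The normal equations say that $(A-\theta I)^2(u+t)$ is parallel to $u$. Hence $u+t$ is a nonzero multiple of $(A-\theta I)^{-2}u$, as noted in \cite{ravi}. The restarted method is therefore the following. We always write $s=m-1$.

\begin{alg}[MJD($m$)]
\textsf{Given the unit vector $u_k$, one cycle computes $u_{k+1}$.\\
Step 1: Put $v_0=u_k$ and $\mathcal V_0=\spn\{v_0\}$.\\
Step 2: For $j=0,\dots,s-1$, put $\mathcal V_{j+1}=\mathcal V_j+\spn\{(A-\rho(v_j)I)^{-2}v_j\}$, and let $v_{j+1}$ be a unit Ritz vector for the smallest Ritz value of $A$ on $\mathcal V_{j+1}$.\\
Step 3: Restart with $u_{k+1}=v_s$.}
\end{alg}

We write $\rho_k=\rho(u_k)$. The method \emph{does not break down} if no shift is an eigenvalue, $\dim\mathcal V_j=j+1$ for all $j$, and each selected Ritz value is simple. Convergence of vectors is understood up to sign. Replacing $A$ by $aA+bI$ with $a>0$ does not change the iterates. Replacing $A$ by $-A$ transfers all our results to the largest Ritz pair.

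The next fact is known for JD \cite{aish}. We include the short argument because it shows what the modification loses.

\begin{obs}\label{obs:jd}
Suppose that, for every $k$, the number $\rho_k$ is not an eigenvalue and $u_{k+1}$ minimizes the Rayleigh quotient over a subspace containing $u_k$ and $(A-\rho_kI)^{-1}u_k$. Then $\rho_k$ converges to an eigenvalue.
\end{obs}
\begin{proof}
The numbers $\rho_k$ decrease to some $\theta$. Suppose that $\theta$ is not an eigenvalue, and let $u$ be a limit point of $\{u_k\}$. On the pair $u$, $(A-\theta I)^{-1}u$, the quadratic form of $A-\theta I$ has the indefinite matrix $\left[\begin{smallmatrix}0&1\\1&g(u)\end{smallmatrix}\right]$. By continuity, $\rho_{k+1}<\theta$ when $u_k$ is close to $u$, a contradiction.
\end{proof}

For the pair $u$, $(A-\theta I)^{-2}u$, the off-diagonal entry is $g(u)$ instead of $1$. Thus the least squares correction is orthogonal to the residual exactly when the correction equation of JD has no solution.

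\section{The restarted method near a singular vector}

Let the distinct eigenvalues of $A$ be $-1,1,\lambda_1,\dots,\lambda_N$, with all $\lambda_i\neq0$. Split a unit vector along the eigenspaces as $u=u^-+u^++\sum_iu^i$, and let $\omega_-,\omega_+,\omega_i$ be the squared norms of the parts. When $\rho=\rho(u)>0$, define
\[
y_i=\lambda_i^{-2}-1,\qquad W_i=\frac{\lambda_i\omega_i}{\rho},\qquad L(f)=\sum_{i=1}^NW_if(y_i).
\]
We call the $y_i$ nodes and the $W_i$ weights. Notice that $W_i$ is negative if $\lambda_i$ is negative and $\omega_i>0$. The coordinates $(\rho,W)$ determine all the squared norms, since
\begin{equation}\label{omega}
\omega_++\omega_-=1-\rho\sum_iW_i/\lambda_i,\qquad \omega_+-\omega_-=\rho\,(1-L(1)).
\end{equation}
A point $(\rho,W)$ is \emph{admissible} if $\rho>0$ and all these squared norms are positive. For bounded $W$ and small $\rho>0$, this only requires $\lambda_iW_i>0$ for all $i$. A nonempty open set of admissible points corresponds to a nonempty open set of unit vectors.

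Let $P_j$ be the space of real polynomials in $y$ of degree at most $j$, with $P_{-1}=\{0\}$, and write
\[
Dq=\frac{q(y)-q(2)}{y-2}.
\]
Suppose that
\begin{equation}\label{pos}
L(f^2)>0\quad\mbox{for every nonzero } f\in yP_{s-1}.
\end{equation}
Then, for $0\leq j\leq s$, there is a unique $p_j\in P_j$ with $p_j(0)=1$ such that
\begin{equation}\label{pj}
L\big(y(p_jq+2Dq)\big)=-2q(2)\quad\mbox{for all } q\in P_{j-1}.
\end{equation}
Put $\gamma_j=1-L((1-p_j)^2)$. We call $W$ \emph{regular} if (\ref{pos}) holds and $\deg p_j=j$ for all $j<s$. This is an open condition.

\begin{obs}\label{obs:ell}
Define the linear functional $\ell$ by $\ell(yq)=2q(2)+2L(yDq)$. Then $\ell(yp_j)=2\gamma_j$.
\end{obs}
\begin{proof}
Equation~(\ref{pj}) says that $\ell(f)=-L(p_jf)$ for $f\in yP_{j-1}$. Write $p_j=1+yq$. Then $p_j(2)=1+2q(2)$ and $Dp_j=q+2Dq$. Therefore
\[
\ell(yp_j)=2+2L(yq)+2\ell(yq)=2+2L(p_j-1)-2L\big(p_j(p_j-1)\big)=2\gamma_j. \qedhere
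\]
\end{proof}

From now on, a prime denotes the value of a quantity after one cycle. The next lemma shows that a cycle extends analytically to $\rho=0$.

\begin{lemma}\label{lem:cycle}
Let $W^\star$ be regular, with $\gamma_s>0$. At admissible points near $(0,W^\star)$, a cycle of MJD($m$) does not break down, keeps the directions of $u^-$ and $u^+$, and gives
\[
\rho'=\eta(\rho,W)\,\rho,\qquad W_i'=F_i(\rho,W)\,W_i .
\]
The functions $\eta$ and $F_i$ are analytic in a full neighbourhood of $(0,W^\star)$, and also depend analytically on $\lambda_1,\dots,\lambda_N$. They satisfy
\begin{equation}\label{limit}
\eta(0,W)=\gamma_s,\qquad F_i(0,W)=p_s(y_i)^2/\gamma_s .
\end{equation}
\end{lemma}
\begin{proof}
Every vector of the cycle has a unique representation
\[
v=(a-\rho b)u^-+(a+\rho b)u^++\sum_i\xi_iu^i .
\]
We identify $v$ with $(a,b,\xi)$. A polynomial in the third place stands for its values at the nodes, so that $u=(1,0,1)$. By (\ref{omega}), we have $\|v\|^2=B(v)$ and $v^\ast Av=\rho\,Q(v)$, where $B$ and $Q$ are quadratic forms with coefficients polynomial in $(\rho,W)$. At $\rho=0$,
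\[
B=a^2,\qquad Q=(1-L(1))a^2+2ab+\sum_iW_i\xi_i^2 .
\]
Since $(\pm1-\theta)^{-2}=(1+\theta^2\pm2\theta)/(1-\theta^2)^2$, the matrix $(A-\rho\tau I)^{-2}$ acts on these coordinates by a linear map $T_\tau$ that is analytic in $(\rho,\tau)$ near $\rho=0$. At $\rho=0$,
\begin{equation}\label{T}
(T_\tau-I)(a,b,\xi)=\big(0,\,2\tau a,\,(y_i\xi_i)_i\big).
\end{equation}

Scale the Ritz vectors to have $a=1$, and write $\rho(v_j)=\rho\eta_j$. We show by induction that $v_j$ and $\eta_j$ are analytic, and that at $\rho=0$ the third component of $v_j$ is $p_j$ and $\eta_j=\gamma_j$. This is clear for $j=0$. Assume it up to an index $j<s$. The space $\mathcal V_{j+1}$ is spanned by $u$ and the analytic vectors $(T_{\eta_l}-I)v_l$, $0\leq l\leq j$. By (\ref{T}) and Observation~\ref{obs:ell}, these vectors equal $(0,\ell(yp_l),yp_l)$ at $\rho=0$. By regularity, the $yp_l$ form a basis of $yP_j$. Hence, at $\rho=0$,
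\[
\mathcal V_{j+1}=\{(a,\ell(f),a+f):\ a\in\R,\ f\in yP_j\}.
\]
By (\ref{pos}), this space has dimension $j+2$, so the spanning vectors remain independent nearby. On its slice $a=1$ we have
\[
Q/B=1+2\ell(f)+2L(f)+L(f^2).
\]
This function has a positive definite Hessian. By (\ref{pj}), its minimum is attained at $1+f=p_{j+1}$, and the minimum value is $1-L(f^2)=\gamma_{j+1}$.

The implicit function theorem continues this minimizer to an analytic critical point $v_{j+1}$ of $Q/B$ on the slice $a=1$ of $\mathcal V_{j+1}$. Let $\eta_{j+1}$ be the critical value. On $\mathcal V_{j+1}$, the form $Q-\eta_{j+1}B$ has $v_{j+1}$ in its kernel. It is positive definite on the hyperplane $a=0$, because there it equals $L(f^2)$ when $\rho=0$. So it is positive semidefinite with a one-dimensional kernel. At admissible points, $\rho\eta_{j+1}$ is therefore the smallest Ritz value, and it is simple. This completes the induction.

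All shifts are close to $0$, which is not an eigenvalue. Take $\eta=\eta_s$ and $F_i=\xi_i^2/(\eta_sB(v_s))$, where $v_s=(1,b,\xi)$. Before normalization, the parts $u^\pm$ are multiplied by $1\pm\rho b>0$. Every step is also analytic in the $\lambda_i$.
\end{proof}

Suppose that Lemma~\ref{lem:cycle} applies in every cycle, that $W$ stays bounded, and that $\rho_k\to0$. Then $\omega_i\to0$ and $\omega_\pm\to1/2$ by (\ref{omega}). With $x_\pm=u_0^\pm/\|u_0^\pm\|$, it follows that
\begin{equation}\label{bis}
u_k\to\frac{x_-+x_+}{\sqrt2},\qquad \|(A-\rho_kI)u_k\|\to1 .
\end{equation}
The limit is a right singular vector of $A-\theta I$ for the limiting shift $\theta=0$. It makes an angle of at least $\pi/4$ with every eigenvector. Within $\spn\{x_-,x_+\}$, a step of MSJD raises $\omega_+/\omega_-$ to the fifth power, so this vector repels MSJD in that plane. We now show that it can attract the restarted method.

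\section{With restarting at subspace size two}

\begin{theorem}\label{thm:two}
Let $A$ be a real symmetric matrix with at least three distinct eigenvalues. Let $\mu_1<\mu_2$ be the two smallest distinct ones, and put $\theta=(\mu_1+\mu_2)/2$. There is a nonempty open set of unit vectors $u_0$ for which MJD($2$) does not break down, $\rho_k$ decreases strictly to $\theta$, and
\[
u_k\to\frac{x_1+x_2}{\sqrt2},\qquad \|(A-\rho_kI)u_k\|\to\frac{\mu_2-\mu_1}{2}=\sigma_{\min}(A-\theta I).
\]
Here $x_i$ is the normalized projection of $u_0$ on the eigenspace of $\mu_i$. Moreover, $k^{1/4}(\rho_k-\theta)\to\infty$.
\end{theorem}
\begin{proof}
Normalize so that $\mu_1=-1$ and $\mu_2=1$. Then $\lambda_i>1$ and $-1<y_i<0$. As $s=1$, every nonzero $W\geq0$ is regular, and
\begin{equation}\label{c}
p_1=1+cy,\qquad c=-\frac{2+L(y)}{L(y^2)},\qquad \gamma_1=1-c^2L(y^2).
\end{equation}
We work near the nonempty compact set $\Sigma=\{(0,W):W\geq0,\ L(y)=-2\}$. Lemma~\ref{lem:cycle} applies at each of its points. The local functions agree on overlaps near $\Sigma$, by the uniqueness in the implicit function theorem.

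\medskip\noindent\textbf{Step 1: Coordinates.} Put $S=A-\rho I$ and $t=(S^{-2}-\sigma I)u$, where $\sigma=(1+\rho^2)/(1-\rho^2)^2$. In the notation of Lemma~\ref{lem:cycle}, the vector $t$ has $a=0$, and it equals $(0,2,y)$ at $\rho=0$. So the new Ritz vector is $v_1=u+ct$, where $c=c(\rho,W)$ is an analytic extension of the function in (\ref{c}).

Let $\nu_i=y_i^2W_i/L(y^2)$ and $x=(\rho,\nu)$. For $W\geq0$, the vector $\nu$ lies in the probability simplex $\Delta$ and determines the ray through $W$. On $\Sigma$, the derivative of $c(0,\tau W)$ at $\tau=1$ is $2/L(y^2)\neq0$. Hence $(x,c)$ are analytic coordinates near $\Sigma$. Every point with $c=0$ is fixed, because there $v_1=u$. Thus $c'=O(c)$ and
\[
x'=x+cX(x)+O(c^2)
\]
for an analytic vector field $X$.

\medskip\noindent\textbf{Step 2: The linear term of $c'$.} Fix $x$ with small $\rho>0$ and all $\nu_i>0$, and let $c\to0$. We have $u^\ast Su=0$ and $t^\ast Su=g(u)$. The definition of $\rho'$ and the Galerkin condition $t^\ast(A-\rho'I)(u+ct)=0$ give
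\[
\rho'-\rho=\frac{2c\,g(u)+c^2\,t^\ast St}{\|u+ct\|^2},\qquad g(u)+c\,t^\ast St=O(\rho'-\rho).
\]
These imply, in turn, $\rho'-\rho=O(c)$, $g(u)=O(c)$, $\rho'-\rho=O(c^2)$, and
\begin{equation}\label{gc}
g(u)=-c\,t^\ast St+O(c^2).
\end{equation}
Since $t^\ast S^{-1}u=t^\ast St+\sigma g(u)$, we obtain
\[
g(u')=g(u)+2c\,t^\ast S^{-1}u+O(c^2)=c\,t^\ast St+O(c^2).
\]
The number $t^\ast St=\rho\,(L(y^2)+O(\rho))$ is positive, and it changes by $O(c)$ in a cycle. Applying (\ref{gc}) to $u'$ therefore gives $c'=-c+O(c^2)$.

The Taylor coefficients of $c'$ and $\eta$ in $c$ are continuous in $x$. So, for some $\rho_\ast>0$, the following expansions hold uniformly for $x\in[0,\rho_\ast]\times\Delta$ and small $c\neq0$, with analytic coefficients:
\begin{equation}\label{expand}
\frac1{c'}=-\frac1c-\alpha(x)-\beta(x)c+O(c^2),\qquad \eta=1-h(x)c^2+O(c^3).
\end{equation}
Define $E=1/c+\alpha(x)/2$. Then
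\begin{equation}\label{E}
E'=-E-\Theta(x)c+O(c^2),\qquad \Theta=\beta-\tfrac12\,d\alpha(X).
\end{equation}

\medskip\noindent\textbf{Step 3: The coefficients at $\rho=0$.} The set $\rho=0$ is invariant. On it, write $M_j=\sum_i\nu_iy_i^j$. Equations (\ref{limit}) and (\ref{c}) give
\[
\gamma_1\big(2+L'(y)\big)=cL(y^2)\big(1+c(M_1-2)\big),\qquad \gamma_1L'(y^2)=L(y^2)(1+2cM_1+c^2M_2).
\]
Therefore
\[
\frac1{c'}=-\frac1c\cdot\frac{1+2cM_1+c^2M_2}{1+c(M_1-2)}=-\frac1c-(M_1+2)-(M_2-M_1^2+4)c+O(c^2).
\]
Also $\nu_i'$ is proportional to $\nu_i(1+cy_i)^2$, so $M_1'=M_1+2c(M_2-M_1^2)+O(c^2)$. The terms $M_2-M_1^2$ cancel in $\Theta$, and
\[
\Theta(0,\nu)=4\quad\mbox{for all }\nu\in\Delta .
\]
Further, $h(0,\nu)$ is the value of $L(y^2)$ at a point of $\Sigma$. Hence
\begin{equation}\label{h}
0<2\min_i|y_i|\leq h(0,\nu)\leq2\max_i|y_i|<2 .
\end{equation}

\medskip\noindent\textbf{Step 4: An invariant open set.} Squaring (\ref{E}) gives $(E')^2=E^2+2\Theta(x)+O(c)$. Since $\alpha$ is bounded, $|c|$ is small when $|E|$ is large. Consider the admissible points near $\Sigma$ with $\rho<\rho_\ast$, $c\neq0$ and $|E|>E_\ast$. They form a nonempty open set. If $\rho_\ast$ is small and $E_\ast$ is large, then on this set
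\[
c'\neq0,\qquad F_i>0,\qquad 0<\eta<1,\qquad 7\leq(E')^2-E^2\leq9 .
\]
So the set is mapped into itself. Along every orbit in it, $W$ is bounded and $\sum_kc_k^2=\infty$. By (\ref{expand}) and (\ref{h}), $\rho_k$ decreases strictly to $0$, and (\ref{bis}) applies.

Finally, $\Theta(x_k)\to4$ and $c_k\to0$ give $c_k^2\sim1/(8k)$. Thus
\begin{equation}\label{rate}
\log\frac{\rho_{k+1}}{\rho_k}=-\frac{h(x_k)+o(1)}{8k}.
\end{equation}
By (\ref{h}), $\limsup h(x_k)<2$, so $k^{1/4}\rho_k\to\infty$.
\end{proof}

\begin{example}
Let $A=\operatorname{diag}(1,2,3)$. After normalization, the only node is $y_1=-8/9$, and $h=16/9$ at $\rho=0$. By (\ref{rate}), there is an open set of initial vectors for which MJD($2$) gives $\rho_k=3/2+k^{-2/9+o(1)}$, while the residual norms tend to $1/2$.
\end{example}

The numbers $c_k$ alternate in sign. So the iterates cross the surface $c=0$ in every cycle, and on that surface $g=0$. They are led to the singular vector along the set where the correction equation of JD has no solution, which is the case the modification was designed to handle.

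\section{With restarting at any subspace size}

For general $m$, we look for a fixed point of the limiting map (\ref{limit}) at which $\rho$ is reduced by a constant factor. An \emph{equilibrium of degree $s$} consists of the following data:
\begin{itemize}
\item a number $\gamma\in(0,1)$ and a polynomial $p$ of degree $s$ with $p(0)=1$, such that $p^2-\gamma$ has $2s$ distinct zeros $y_1,\dots,y_{2s}$, all real and greater than $3$;
\item nonzero real weights $W_i^\star$ at these nodes, whose functional $L$ satisfies (\ref{pos}) and
\begin{equation}\label{equil}
L\big(y(pq+2Dq)\big)=-2q(2)\quad(q\in P_{s-1}),\qquad L\big((1-p)^2\big)=1-\gamma .
\end{equation}
\end{itemize}
The equations (\ref{equil}) say that $p_s=p$ and $\gamma_s=\gamma$. Hence $F_i(0,W^\star)=1$ for all $i$.

These are $s+1$ linear equations for $2s$ weights, so the fixed point is not isolated when $s\geq2$. Keeping the nodes fixed, we measure the departure of $W$ from the solutions of (\ref{equil}) by
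\[
\Psi(W)=(\phi,\chi)=(p_s-p,\ \gamma_s/\gamma-1)\in yP_{s-1}\times\R .
\]
The limiting map then reads
\begin{equation}\label{update}
W_i'=W_i\,\frac{(1+\phi(y_i)/p(y_i))^2}{1+\chi}.
\end{equation}
To first order, $W'-W=Z(\phi,\chi)$, where $Z(\phi,\chi)_i=W_i^\star\,(2\phi(y_i)/p(y_i)-\chi)$. So, to first order, a cycle multiplies $\Psi$ by the matrix
\[
J=I+d\Psi(W^\star)Z
\]
of order $s+1$. We call the equilibrium \emph{stable} if the spectral radius of $J$ is less than one. Three lemmas produce stable regular equilibria of all degrees.

\begin{lemma}\label{lem:J}
At an equilibrium, $(\psi,\zeta)=(I+J)(\phi,\chi)$ is the unique solution of
\begin{align}
L(yq\psi)&=-\frac4\gamma L(p\phi\,yDq)-2\chi q(2)\qquad(q\in P_{s-1}),\label{J1}\\
\gamma\zeta-2L\big((1-p)\psi\big)&=(1+\gamma)\chi-\frac{2(1-\gamma)}\gamma L(p\phi).\label{J2}
\end{align}
Further, $\det(I+J)$ is a positive multiple of $H:=\det\big[-L(p\,y^{i+j+1})\big]_{i,j=0}^{s-1}$.
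\end{lemma}
\begin{proof}
Let $(\dot\phi,\dot\chi)=d\Psi(W^\star)Z(\phi,\chi)$. In the direction $Z(\phi,\chi)$, the derivative of $L(f)$ is $L(f(2\phi/p-\chi))$. Differentiate (\ref{pj}) and the definition of $\gamma_s$, and use (\ref{equil}). This gives
\begin{gather*}
L(yq\dot\phi)+2L(yq\phi)+4L\big((\phi/p)\,yDq\big)+2\chi q(2)=0,\\
\gamma\dot\chi=2L\big((1-p)\dot\phi\big)-2L\big((1-p)^2\phi/p\big)+(1-\gamma)\chi .
\end{gather*}
Substitute $\dot\phi=\psi-2\phi$ and $\dot\chi=\zeta-2\chi$. Since $p^2=\gamma$ at the nodes, we obtain (\ref{J1}) and (\ref{J2}).

Expand $\phi$ and $\psi$ in the basis $y,\dots,y^s$. Test with $q_0=1$ and $q_i=(y-2)y^{i-1}$ for $1\leq i<s$. The matrix of the left hand sides has determinant $\gamma G$, where $G=\det[L(y^{i+j+2})]_{i,j=0}^{s-1}>0$ by (\ref{pos}). The right hand sides are, in order,
\[
-2\chi,\qquad -\frac4\gamma L(p\,y^i\phi)\quad(1\leq i<s),\qquad (1+\gamma)\chi-\frac{2(1-\gamma)}\gamma L(p\phi).
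\]
Exchanging the first and last rows makes their matrix block triangular. Its determinant is thus $(1-\gamma)(4/\gamma)^sH$. Therefore $\det(I+J)=(1-\gamma)(4/\gamma)^sH/(\gamma G)$.
\end{proof}

\begin{example}\label{ex:base}
Take $s=1$, $\gamma=1/4$ and $p=1-y/7$. The nodes are $7/2$ and $21/2$. Give them the weights $-3/28$ and $29/84$. Then $L(yp)=-2$, $L(y^2)=147/4$ and $L((1-p)^2)=3/4$, so this is an equilibrium. With the coefficient of $y$ in $\phi$ and the number $\chi$ as coordinates, (\ref{J1}) and (\ref{J2}) give
\[
J=\begin{bmatrix}-1&-8/147\\48&12/7\end{bmatrix}.
\]
Its trace is $5/7$ and its determinant is $44/49$. The eigenvalues are non-real, of modulus $\sqrt{44}/7<1$, so the equilibrium is stable. It corresponds to $A=\operatorname{diag}(-1,-\sqrt2/3,\sqrt{2/23},1)$.
\end{example}

To raise the degree, we add a pair of nodes far to the right, with small weights. This adds to $J$ an eigenvalue close to $-1$. The determinant $H$ decides on which side of $-1$ it lies.

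\begin{lemma}\label{lem:ind}
For every $s\geq1$, there is a stable equilibrium of degree $s$ with $\gamma=1/4$.
\end{lemma}
\begin{proof}
We use induction, starting from Example~\ref{ex:base}. Let $p,L,J,H$ belong to the equilibrium of degree $s$ already constructed. Stability gives $\det(I+J)>0$, so $H>0$. Let $K\to\infty$, and put
\[
e=1-y/K,\qquad \hat p=ep,\qquad w=K^{-1/2}.
\]
The polynomial $\hat p^2-1/4$ has $2s$ real zeros that tend to the simple zeros $y_i$. We call them the old nodes. The values $\hat p(K/2)$ and $\hat p(2K)$ are large and of opposite signs. So the two remaining zeros are points $z_\pm\in(K/2,2K)$ with $\hat p(z_\pm)=\pm1/2$. At these points $e=\hat p/p=O(K^{-s})$, so $z_\pm/K\to1$. For fixed $q_1\in P_{s-1}$, it also follows that
\begin{equation}\label{bounded}
\hat p,\qquad yeq_1=\hat p\,\frac{yq_1}{p},\qquad yD(eq_1)\qquad\mbox{are bounded at }z_\pm .
\end{equation}

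\medskip\noindent\textbf{Step 1: The new weights.} We seek $\hat L=L_K+wM$, where $L_K$ is supported on the old nodes and
\[
M(f)=(\tfrac12+\beta)f(z_+)+(\tfrac12-\beta)f(z_-).
\]
Thus $M(1)=1$ and $M(\hat p)=\beta$. The equations (\ref{equil}) of degree $s+1$ form a linear system for $\beta$ and the weights of $L_K$. As test polynomials take $eq_1$, with $q_1\in P_{s-1}$, and $(y-2)y^{s-1}$. Together they span $P_s$.

By (\ref{bounded}), $wM$ contributes only coefficients of size $O(w)$ to the equations for $eq_1$ and to the last equation in (\ref{equil}). These equations therefore tend, coefficient by coefficient, to the old system (\ref{equil}). The remaining equation is
\begin{equation}\label{extra}
\hat L\big(y^s((y-2)\hat p+2)\big)=0 .
\end{equation}
After division by $wK^{s+1}$, it tends to the equation $\beta=0$.

The old system has full row rank. Indeed, $J-I=d\Psi(W^\star)Z$ is invertible, so the kernel of $d\Psi(W^\star)$ has codimension $s+1$. This kernel is the solution space of the homogeneous form of (\ref{equil}). Hence the whole limiting system has full row rank, and for large $K$ we can choose solutions with $\beta\to0$ and with the weights of $L_K$ tending to those of $L$. For large $K$, all nodes exceed $3$ and all weights are nonzero.

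\medskip\noindent\textbf{Step 2: Positivity.} Consider the form $\hat L(y^2q\tilde q)$ on $P_s$, in the basis
\[
e,\ ey,\ \dots,\ ey^{s-1},\ w^{-1/2}y^s/K^{s+1}.
\]
By (\ref{bounded}), its leading block of order $s$ tends to $[L(y^{i+j+2})]$. The last basis element, multiplied by $y$, tends to $0$ at the old nodes and equals $w^{-1/2}(1+o(1))$ at $z_\pm$. So the last diagonal entry tends to $1$, and the other entries of the last row are $O(\sqrt w)+o(1)$. Hence (\ref{pos}) holds in degree $s+1$ for large $K$, and we have an equilibrium. Let $\hat J$ and $\hat H$ belong to it.

\medskip\noindent\textbf{Step 3: The limit of $\hat J$.} Write the elements $\phi,\psi$ of $yP_s$ as
\[
\phi=e\phi_1+\phi_2\,(y/K)^{s+1},\qquad \psi=e\psi_1+\psi_2\,(y/K)^{s+1},
\]
with $\phi_1,\psi_1\in yP_{s-1}$ and $\phi_2,\psi_2\in\R$. For bounded coordinates, $\psi=\psi_1+o(1)$ at the old nodes, and
\[
\psi=\psi_2+\hat p\,\lim_{y\to\infty}\frac{\psi_1}{p}+o(1)\quad\mbox{at }z_\pm .
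\]
The same holds for $\phi$. By (\ref{bounded}), Equation~(\ref{J1}) with $q=eq_1$ and Equation~(\ref{J2}) therefore tend to the old equations, which say that $(\psi_1,\zeta)=(I+J)(\phi_1,\chi)$.

Now take $q=y^s$ in (\ref{J1}) and divide by $wK^{s+1}$. The left hand side tends to $\psi_2$, because $M(\hat p)\to0$. The right hand side tends to $0$, because $yDq=O(K^s)$ at $z_\pm$. The limiting system determines $(\psi_1,\zeta,\psi_2)$ uniquely. So, in the coordinates $(\phi_1,\chi,\phi_2)$,
\begin{equation}\label{Jlim}
\hat J\to\begin{bmatrix}J&0\\0&-1\end{bmatrix}.
\end{equation}

\medskip\noindent\textbf{Step 4: The sign of $\hat H$.} Equation~(\ref{extra}) gives
\[
M(\hat p\,y^{s+1})=2M(\hat p\,y^s)-2M(y^s)+O(1/w)=-(2+o(1))K^s,
\]
since $\beta\to0$ and $1/w=o(K^s)$. At $z_\pm$ we have $y=K(1-\hat p/p)$, and therefore
\[
\hat p\,y^{s+1}(y^s-K^s)=-\frac{sK^{2s+1}}{4p(K)}\,(1+o(1)).
\]
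Combining the last two equations, we get
\[
-\frac{M(\hat p\,y^{2s+1})}{K^{2s}}\to d:=2+\lim_{K\to\infty}\frac{sK}{4p(K)}.
\]
If $s\geq2$, then $d=2$. If $s=1$, then $p=1-y/7$ and $d=2-7/4$. In both cases $d>0$.

Consider the form $-\hat L(\hat p\,yq\tilde q)$ on $P_s$, in the basis $e,ey,\dots,ey^{s-1},w^{-1/2}(y/K)^s$. As in Step~2, its leading block tends to $[-L(p\,y^{i+j+1})]$, and the off-diagonal entries of its last row are $O(\sqrt w)+o(1)$. Its last diagonal entry tends to $d$. So its determinant tends to $dH>0$. The sign of this determinant does not depend on the basis. Hence $\hat H>0$ for large $K$, and Lemma~\ref{lem:J} gives $\det(I+\hat J)>0$.

By (\ref{Jlim}), $s+1$ eigenvalues of $\hat J$ tend to those of $J$. The remaining eigenvalue $\Lambda$ tends to $-1$, and it is real because $\hat J$ is real. In $\det(I+\hat J)$, the product of the factors other than $1+\Lambda$ tends to $\det(I+J)>0$. Therefore $\Lambda>-1$, and the new equilibrium is stable for large $K$.
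\end{proof}

\begin{lemma}\label{lem:reg}
For every $s\geq1$, there is a stable equilibrium of degree $s$ whose weights are regular.
\end{lemma}
\begin{proof}
Condition (\ref{pos}), the polynomials $p_j$ and the number $\gamma_s$ depend only on the moments $L(y),\dots,L(y^{2s})$. Start from the equilibrium of Lemma~\ref{lem:ind}, and change these $2s$ numbers slightly, in any way. Take the resulting $p_s$ and $\gamma_s$ as $p$ and $\gamma$, and the zeros of $p^2-\gamma$ as nodes. The nodes stay real, distinct and greater than $3$. So a nonsingular Vandermonde system gives weights at these nodes with the new moments. All data vary continuously, and we again have a stable equilibrium.

For $1\leq j<s$, the coefficient of $y^j$ in $p_j$ is a rational function of the moments. It suffices to show that none of these functions vanishes identically. Take the moments of $L(f)=\varepsilon\int_0^1f\,dy$, and let $\pi_i$ be the orthonormal polynomials for the weight $y^2$ on $[0,1]$. By (\ref{pj}),
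\[
\varepsilon p_j\to-2y\sum_{i<j}\pi_i(2)\pi_i(y)\quad\mbox{as }\varepsilon\to0 .
\]
This limit has degree $j$, since the zeros of $\pi_{j-1}$ lie in $(0,1)$.
\end{proof}

\begin{theorem}\label{thm:all}
Let $m\geq2$. There is a real symmetric matrix $A$ of order $2m$ whose eigenvalues are $-1$, $1$ and $2m-2$ distinct nonzero numbers in $(-1/2,1/2)$, together with a nonempty open set $U$ of unit vectors and a constant $c_0>0$ depending on $m$, such that the following hold.
\begin{enumerate}
\item[(a)] For $u_0\in U$, MJD($m$) does not break down, $\rho_k$ decreases strictly and geometrically to $0$, and
\[
u_k\to\frac{x_-+x_+}{\sqrt2},\qquad \|(A-\rho_kI)u_k\|\to1=\max_{\|u\|=1}\|(A-\rho(u)I)u\|,
\]
where $x_\pm$ are unit eigenvectors for $\pm1$.
\item[(b)] Let $\tilde A$ be symmetric, with $0<\delta=\|\tilde A-A\|\leq c_0$. For $u_0\in U$, the residual norm of the iterate $u_k$ of MJD($m$) for $\tilde A$ is at least $1/2$ for all $k\leq c_0/\delta$.
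\item[(c)] For every sufficiently large $n$, there is a symmetric matrix of order $n$, with the same distinct eigenvalues as $A$, for which the conclusions of (a) hold with probability at least $1-\exp(-c_0n)$ when $u_0$ is uniformly distributed on the unit sphere.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the equilibrium of degree $s=m-1$ from Lemma~\ref{lem:reg}, and put
\[
\lambda_i=\frac{\operatorname{sign}(W_i^\star)}{\sqrt{1+y_i}},\qquad A=\operatorname{diag}(-1,1,\lambda_1,\dots,\lambda_{2s}).
\]
The $\lambda_i$ are distinct, and $0<|\lambda_i|<1/2$. All points near $(0,W^\star)$ with $\rho>0$ are admissible.

We treat (a) and (b) together, with $\delta=0$ in (a). Shift and scale $\tilde A$ so that its extreme eigenvalues are $\pm1$. The scaling factor is $1+O(\delta)$, and the other eigenvalues become $\lambda_i+O(\delta)$. Let $(\rho,W)$ be the coordinates for this matrix, but keep $\Psi$ defined by the unperturbed nodes. Suppose that $\|W-W^\star\|$, $\rho$ and $\delta$ are at most a small number $\varepsilon$. Lemma~\ref{lem:cycle} and (\ref{update}) give $\rho'=(\gamma+O(\varepsilon))\rho$ and
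\begin{align*}
W'-W&=Z\Psi(W)+O\big(\varepsilon\|\Psi(W)\|+\rho+\delta\big),\\
\Psi(W')&=J\Psi(W)+O\big(\varepsilon\|\Psi(W)\|+\rho+\delta\big).
\end{align*}
By stability, there are a norm on $yP_{s-1}\times\R$ and a number $\kappa<1$ with $\|J\|<\kappa$ and $\gamma<\kappa$. Fix $\varepsilon$ small enough. Then, for a constant $C$,
\[
0<\rho'\leq\kappa\rho,\qquad \|\Psi(W')\|\leq\kappa\|\Psi(W)\|+C(\rho+\delta),\qquad \|W'-W\|\leq C\big(\|\Psi(W)\|+\rho+\delta\big).
\]
Let $W^{(k)}$ be the weights of $u_k$. Sum these inequalities, and use $\Psi(W^\star)=0$. As long as the first $k$ cycles start in the above neighbourhood, we obtain
\begin{equation}\label{stay}
\|W^{(k)}-W^\star\|\leq C_1\big(\|W^{(0)}-W^\star\|+\rho_0+k\delta\big),
\end{equation}
with $C_1\geq1$ independent of $k$. Let $\Omega$ be the set of points with $\rho>0$ and $\|W-W^\star\|+\rho<\varepsilon/(2C_1)$. By (\ref{stay}) and induction, an orbit that starts in $\Omega$ stays in the neighbourhood as long as $k\delta\leq\varepsilon/(2C_1)$.

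For $\delta=0$, it stays there for all $k$, and $0<\rho_{k+1}\leq\kappa\rho_k$. So (\ref{bis}) applies. Also $\|(A-\rho(u)I)u\|^2=\|Au\|^2-\rho(u)^2\leq1$ for every unit vector $u$. This proves the conclusions of (a) for all vectors with coordinates in $\Omega$.

Let $U$ be a nonempty open set whose closure consists of such vectors. The eigenvalues of $A$ are simple, so they and their spectral projections vary continuously with the matrix. For small $\delta$, the coordinates of all $u_0\in U$ with respect to $\tilde A$ therefore lie in $\Omega$ as well. Within the neighbourhood, the residual norm is $1+O(\varepsilon)$, which exceeds $1/2$ if $\varepsilon$ was chosen small enough. This proves (b).

The evolution of $(\rho,W)$ does not depend on the multiplicities of the eigenvalues. Choose a point of $\Omega$. For each of its $2m$ squared norms $\omega$, give the corresponding eigenvalue a multiplicity $n_\omega=n\omega+O(1)$, so that the multiplicities add up to $n$. A uniform random unit vector is a normalized standard Gaussian vector. Its squared projection on this eigenspace is thus a sum of $n_\omega$ squared standard normal variables, divided by the sum of all $n$ of them. By the Chernoff bound for these two sums, it differs from $\omega$ by more than any fixed positive amount with probability exponentially small in $n$. Since $\Omega$ is open, (c) follows after decreasing $c_0$.
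\end{proof}

In (a), every residual norm is less than $1$, and the residual norms tend to $1$. So the monotonicity of residual norms, proved for MSJD in \cite{ravi}, also fails for MJD($m$), for every $m\geq2$.

\section{Conclusion and future work}

We have shown that the least squares correction, combined with Rayleigh-Ritz extraction and restarting from one Ritz vector, can converge to a singular vector of $A-\theta I$ that is far from every eigenvector. This happens in exact arithmetic and from open sets of initial vectors. For subspace size two, it happens for every real symmetric matrix with at least three distinct eigenvalues. No fixed subspace size prevents it for all symmetric matrices. Theorem~\ref{thm:two} also bears on the closing question of \cite{ravi}: a residual norm equal to the smallest singular value of $A-\theta I$ does not, by itself, indicate a good eigenvector approximation.

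There is an inexpensive remedy. If $(A-\theta I)^{-2}u$ is computed by two successive solves, the intermediate vector $(A-\theta I)^{-1}u$ is available. When it is added to the subspace at the start of each cycle, Observation~\ref{obs:jd} shows that the Ritz values reach or converge to an eigenvalue.

For $m\geq3$, our matrices are special, since their nodes are the zeros of $p^2-\gamma$. For matrices at distance $\delta$ from them, we have proved stagnation only for $c_0/\delta$ cycles. We do not know whether permanent stagnation occurs on an open set of pairs $(A,u_0)$ when $m\geq3$. Our results do not cover inexact solves, restarts with several vectors, or the use of harmonic or refined Ritz vectors in the correction equation. In particular, we do not claim that the mechanism found here caused the stagnation in the floating point run of \cite[Example 6]{ravi}, which involves refined Ritz vectors.

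\end{document}
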